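\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}

\title{A Short Convergence Proof for the Spectral Residual Method on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the global convergence theorem of Oviedo and Lara for RSANE, a spectral residual method that computes zeros of tangent vector fields. The proof takes the one--line observation that makes the line search finite and applies it at an accumulation point. Continuity does the rest, so that no mean value theorem, remainder estimate or Lipschitz condition is needed. The original proof tacitly assumes that the iterates have an accumulation point. We show by an example that the theorem is false without this assumption, and that with it the whole sequence of residuals tends to zero.
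\end{abstract}

\section{Introduction}
\label{sec:1}
Let $F$ be a continuously differentiable tangent vector field on a Riemannian manifold $\M$. This note concerns the nonlinear equation
\begin{equation}
F(X)=0_X, \qquad X\in\M, \label{problem}
\end{equation}
which includes eigenvalue problems and the first--order conditions of Riemannian optimization. For $\M=\mathbb{R}^n$, La Cruz and Raydan \cite{LR} proposed the method SANE, which moves along $\pm F(X_k)$ with a spectral step--size. Oviedo and Lara \cite{OL} extended it to manifolds under the name RSANE, using the non--monotone line search of Zhang and Hager \cite{ZH}. Their main result \cite[Theorem 1]{OL} says that RSANE either stops or satisfies $\liminf_k\|F(X_k)\|=0$.

The difficulty in a result of this kind is to exclude vanishing step--sizes near a point that is not a solution. The proof in \cite{OL}, which follows \cite[Theorem 4.3.1]{AMS} and \cite[Theorem 3.4]{YZBJ}, applies the mean value theorem to the last rejected step of each iteration, and then passes to the limit in the derivatives at the intermediate points. Other analyses bound the step--sizes from below by means of a quadratic upper estimate for the objective along the retraction; see \cite{BAC} and, for the Zhang--Hager rule, \cite{Ov,KL}. For problem \eqref{problem} no such estimate is available in general: it fails for $\frac12\|F\|^2$ at the origin when $F(x)=1+x+|x|^{3/2}$ on $\mathbb{R}$.

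Our argument estimates no remainder at all. A backtracking search with factor $\delta$ cannot jump over an interval $[\delta a,a]$, so it suffices to make one such interval acceptable near the accumulation point. At that point itself, a strict decrease holds on the interval for small $a$, by the definition of the derivative. A strict inequality between continuous functions on a compact interval then persists at nearby points.

Several ingredients are borrowed. Excluding an accumulation point by a uniform decrease in its neighborhood is the classical scheme of Polak \cite{Po}. The closest argument that we know is that of Olikier and Waldspurger for projected gradient descent \cite[Propositions 5.2 and 5.3]{OW}. They also work on an interval of steps that backtracking must meet, but combine it with a bound on the Taylor remainder throughout a neighborhood. Our handling of the Zhang--Hager averages is standard; see \cite{ZH}, \cite[Lemmas 4.1--4.3]{DM} and \cite[Proposition 4.7]{OW}. What we add is the observation that, for RSANE, continuity alone can replace both the mean value argument and the remainder bound. None of the cited results is used in our proofs.

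Section \ref{sec:2} fixes the notation and Section \ref{sec:3} recalls the method. The theorem is proved in Section \ref{sec:4}. Section \ref{sec:5} shows why an accumulation point must be assumed, and Section \ref{sec:6} compares the new proof with the original one.

\section{Preliminaries on Riemannian Geometry}
\label{sec:2}
We write $\langle\cdot,\cdot\rangle$ for the metric, $\|\cdot\|$ for its norm and $\nabla_\M$ for the Riemannian gradient.

\begin{definition}[\cite{AMS}]
A \emph{retraction} is a smooth map $R$ from the tangent bundle to $\M$ such that, for all $X\in\M$ and $\xi\in T_X\M$, the curve $t\mapsto R_X[t\xi]$ passes through $X$ at $t=0$ with velocity $\xi$.
\end{definition}

We fix a retraction $R$ and put
\[
\cF(X)=\tfrac12\|F(X)\|^2,\qquad
\sigma(X)=\langle\nabla_\M\cF(X),F(X)\rangle,\qquad
Z(X)=-\frac{\sigma(X)}{|\sigma(X)|}\,F(X).
\]
The merit function $\cF$ is continuously differentiable. Hence $\sigma$ is continuous, and $Z$ is defined and continuous on the open set where $\sigma\neq0$.

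\section{The Spectral Residual Method}
\label{sec:3}
In RSANE, each line search after the first starts from a Barzilai--Borwein quotient truncated to an interval $[\tau_m,\tau_M]$. Only the truncation matters for convergence, so we leave the choice free. The following scheme therefore contains \cite[Algorithm 1]{OL}, for every spectral parameter and vector transport considered there.

\begin{algo}[RSANE]\label{alg}
Take $X_0\in\M$, $\tau>0$, $0<\tau_m\le\tau_M<\infty$, $\eta,\epsilon\in[0,1)$ and $\rho_1,\epsilon_1,\delta\in(0,1)$. Put $c=\rho_1\epsilon_1$, $Q_0=1$ and $C_0=\cF(X_0)$. For $k=0,1,2,\dots$:
\begin{enumerate}
\item If $\|F(X_k)\|\le\epsilon$, stop (success).
\item If $|\sigma(X_k)|<\epsilon_1\|F(X_k)\|^2$, stop (breakdown).
\item Let $\tau_k$ be the first number $t$ in the list $\tau,\delta\tau,\delta^2\tau,\dots$ such that
\begin{equation}
\cF(R_{X_k}[tZ(X_k)])\le C_k-c\,t\,\|F(X_k)\|^2. \label{test}
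\end{equation}
\item Set $X_{k+1}=R_{X_k}[\tau_kZ(X_k)]$, $Q_{k+1}=\eta Q_k+1$ and
$C_{k+1}=\bigl(\eta Q_kC_k+\cF(X_{k+1})\bigr)/Q_{k+1}$.
\item Choose a new $\tau\in[\tau_m,\tau_M]$.
\end{enumerate}
\end{algo}

The next lemma contains the only differentiation in the proof.

\begin{lemma}\label{lem1}
The set
\[
\Omega=\bigl\{(X,t)\in\M\times\mathbb{R}:\ \sigma(X)\ne0,\quad
\cF(R_X[tZ(X)])<\cF(X)-c\,t\,\|F(X)\|^2\bigr\}
\]
is open. If $|\sigma(X)|\ge\epsilon_1\|F(X)\|^2>0$, then $(X,t)\in\Omega$ for all sufficiently small $t>0$.
\end{lemma}
\begin{proof}
Both sides of the inequality defining $\Omega$ are continuous in $(X,t)$ where $\sigma(X)\neq0$, so $\Omega$ is open. For the given $X$, the two sides agree at $t=0$, and their derivatives there satisfy $-|\sigma(X)|<-c\|F(X)\|^2$, because $c<\epsilon_1$.
\end{proof}

\section{Convergence Analysis}
\label{sec:4}
We first record the usual property of the reference values $C_k$.

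\begin{lemma}\label{lem2}
Every completed iteration of Algorithm \ref{alg} satisfies
\begin{equation}
\cF(X_{k+1})\le C_{k+1}\le \eta C_k+(1-\eta)\cF(X_{k+1})\le C_k-(1-\eta)\,c\,\tau_k\|F(X_k)\|^2. \label{chain}
\end{equation}
\end{lemma}
\begin{proof}
By induction, $1\le Q_k\le1/(1-\eta)$. Step 4 thus reads $C_{k+1}=C_k-w\,(C_k-\cF(X_{k+1}))$ with $w=1/Q_{k+1}\in[1-\eta,1]$. All three inequalities follow, since $C_k-\cF(X_{k+1})\ge c\,\tau_k\|F(X_k)\|^2\ge0$ by \eqref{test}.
\end{proof}

In particular, $\{C_k\}$ is non--increasing and $0\le\cF(X_k)\le C_k$ for all $k\ge0$. Hence every $t$ with $(X_k,t)\in\Omega$ passes the test \eqref{test}, and Step 3 is finite by Lemma \ref{lem1}. We can now prove the theorem of Oviedo and Lara.

\begin{theorem}\label{thm}
Algorithm \ref{alg} either stops at a finite iteration $j$, with $\|F(X_j)\|\le\epsilon$ or $|\sigma(X_j)|<\epsilon_1\|F(X_j)\|^2$, or generates an infinite sequence $\{X_k\}$ all of whose accumulation points are zeros of $F$. In particular, if this sequence has an accumulation point, then
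\[
\liminf_{k\to\infty}\|F(X_k)\|=0.
\]
\end{theorem}
\begin{proof}
Suppose that the sequence is infinite and has an accumulation point $X_*$ with $\|F(X_*)\|>r$ for some $r>0$. No breakdown occurs, so $|\sigma(X_*)|\ge\epsilon_1\|F(X_*)\|^2$ by continuity. Lemma \ref{lem1} gives $a\in(0,\tau_m]$ with $\{X_*\}\times[\delta a,a]\subset\Omega$. Since $\Omega$ is open and $[\delta a,a]$ is compact, $X_*$ has a neighborhood $U$ such that
\[
U\times[\delta a,a]\subset\Omega \qquad\text{and}\qquad \|F\|>r \ \text{ on } U.
\]
Let $k\ge1$ and $X_k\in U$. The list in Step 3 starts at $\tau\ge a$, so one of its terms lies in $[\delta a,a]$, and this term passes \eqref{test}. Therefore $\tau_k\ge\delta a$, and \eqref{chain} gives
\[
C_{k+1}\le C_k-(1-\eta)\,c\,\delta a\,r^2.
\]
This holds for infinitely many $k$, which is impossible for a non--increasing sequence of non--negative numbers.
\end{proof}

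\begin{remark}\label{rem}
The statement printed in \cite{OL} does not mention the accumulation point, but its proof begins by choosing one. Section \ref{sec:5} shows that the statement is false without it. The printed statement also omits the successful exit, and has $\epsilon$ where the breakdown test has $\epsilon_1$. Finally, \cite{OL} takes $\epsilon>0$. In that case all residuals of an infinite run exceed $\epsilon$, and the theorem means that the algorithm stops unless the iterates have no accumulation point. We have also allowed $\epsilon=0$.
\end{remark}

The following consequence is not needed for Theorem \ref{thm}. Part (a) extends \cite[Corollary 1]{OL}, which requires a compact level set. Part (b) assumes nothing about the iterates. It covers $\mathbb{R}^n$ with $R_X[\xi]=X+\xi$, and every complete manifold with its exponential map.

\begin{corollary}\label{cor}
An infinite sequence generated by Algorithm \ref{alg} satisfies $\lim_{k\to\infty}\|F(X_k)\|=0$ in each of the following cases.
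\begin{enumerate}
\item[(a)] It has an accumulation point. This is so whenever $\{X\in\M:\cF(X)\le\cF(X_0)\}$ is compact.
\item[(b)] $\M$ is complete, and there are $\kappa,\mu>0$ such that $\operatorname{dist}(X,R_X[\xi])\le\kappa\|\xi\|$ for all $X\in\M$ and $\xi\in T_X\M$ with $\|\xi\|\le\mu$.
\end{enumerate}
\end{corollary}
\begin{proof}
The level set in (a) contains all the iterates, because $\cF(X_k)\le C_k\le C_0=\cF(X_0)$. In case (a), Theorem \ref{thm} gives $\liminf_k\|F(X_k)\|=0$.

The same is true in case (b). Otherwise, as no residual is zero, there is $r>0$ with $\|F(X_k)\|\ge r$ for all $k$. Summing \eqref{chain}, we obtain
\[
\sum_{k}\|\tau_kZ(X_k)\|\le\frac1r\sum_k\tau_k\|F(X_k)\|^2\le\frac{C_0}{(1-\eta)\,c\,r}.
\]
Hence $\operatorname{dist}(X_k,X_{k+1})\le\kappa\|\tau_kZ(X_k)\|$ for large $k$, and $\{X_k\}$ is a Cauchy sequence. Its limit has residual at least $r$, contrary to Theorem \ref{thm}.

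In both cases, let $C_*=\lim_kC_k\ge0$. Along a subsequence with $\cF(X_{k+1})\to0$, the middle inequality of \eqref{chain} yields $C_*\le\eta C_*$. Thus $C_*=0$, and $\cF(X_k)\le C_k\to0$.
\end{proof}

\section{An Example without Accumulation Points}
\label{sec:5}
Let $\M=(0,\infty)$ with the Euclidean metric, and take
\[
F(x)=1+x,\qquad R_x[\xi]=x\,e^{\xi/x}.
\]
The map $R$ is a retraction. At every $x\in\M$ we have $\|F(x)\|>1$ and $\sigma(x)=(1+x)^2=\|F(x)\|^2$. Since $\epsilon,\epsilon_1<1$, neither stopping test is ever met. For every starting point and all admissible parameters, the algorithm therefore generates an infinite sequence with $\liminf_k\|F(x_k)\|\ge1$. So the assumption of an accumulation point cannot be deleted from Theorem \ref{thm}, and it has to be read into \cite[Theorem 1]{OL}.

\section{Concluding Remarks}
\label{sec:6}
The convergence of RSANE follows from the same two facts that make the method well defined. Lemma \ref{lem1} corresponds to Lemma 2 and Remark 1 of \cite{OL}, and Lemma \ref{lem2} to Lemmas 3 and 4 there. The main part of the original proof consists of the vanishing step--sizes, the last rejected steps, the mean value theorem and the limit of the derivatives along a varying family of curves. All of this is replaced by the inclusion $U\times[\delta a,a]\subset\Omega$.

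As a result, the proof also asks less of the retraction. It never differentiates $R$ at a nonzero tangent vector, whereas the mean value argument relies on the continuity of that derivative. Theorem \ref{thm} and Corollary \ref{cor} therefore hold, with the same proofs, for every continuous map $R$ whose curves $t\mapsto R_X[t\xi]$ pass through $X$ at $t=0$ with velocity $\xi$.

\begin{thebibliography}{99}
\bibitem{AMS} P.-A. Absil, R. Mahony, R. Sepulchre, \emph{Optimization Algorithms on Matrix Manifolds}. Princeton University Press, 2008.
\bibitem{BAC} N. Boumal, P.-A. Absil, C. Cartis, Global rates of convergence for nonconvex optimization on manifolds. \emph{IMA J. Numer. Anal.} 39 (2019), 1--33.
\bibitem{DM} A. De Marchi, Proximal gradient methods beyond monotony. arXiv:2211.04827.
\bibitem{KL} C. Kanzow, L. Lehmann, A nonmonotone descent method for optimization problems defined by upper-$\mathcal{C}^2$ functions over submanifolds. arXiv:2605.26909.
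\bibitem{LR} W. La Cruz, M. Raydan, Nonmonotone spectral methods for large-scale nonlinear systems. \emph{Optim. Methods Softw.} 18 (2003), 583--599.
\bibitem{OW} G. Olikier, I. Waldspurger, Projected gradient descent accumulates at Bouligand stationary points. arXiv:2403.02530.
\bibitem{Ov} H. Oviedo, A worst-case complexity analysis for Riemannian non-monotone line-search methods. Preprint, Optimization Online, 2023.
\bibitem{OL} H. Oviedo, H. Lara, Spectral residual method for nonlinear equations on Riemannian manifolds. arXiv:2011.13510v1.
\bibitem{Po} E. Polak, \emph{Computational Methods in Optimization: A Unified Approach}. Academic Press, 1971.
\bibitem{YZBJ} T.-T. Yao, Z. Zhao, Z.-J. Bai, X.-Q. Jin, A Riemannian derivative-free Polak--Ribi\`ere--Polyak method for tangent vector field. arXiv:1901.04700.
\bibitem{ZH} H. Zhang, W. W. Hager, A nonmonotone line search technique and its application to unconstrained optimization. \emph{SIAM J. Optim.} 14 (2004), 1043--1056.
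\end{thebibliography}

\end{document}
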